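# Leverage Score Sampling Is Memory Optimal for ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times d}$ have at most $s$ non-zero entries per row, and let $\psi_1,\dots,\psi_n$ be losses with $1/M\le\psi_i''\le M$. We ask how much of the data an algorithm must remember in order to minimize $\sum_i\psi_i(a_i^\top x)$ in a few passes. Keeping $\tilde O(dM^2)$ examples drawn according to leverage scores is enough. Our main result is that no other summary is substantially smaller. Halving the error in $P$ passes requires $dM^2s/(P+\log(dM))^{O(1)}$ bits, provided $s$ and $M$ exceed a fixed polynomial in $P+\log(dM)$. For dense data and polylogarithmically many passes the answer is therefore $\tilde\Theta(d^2M^2)$, compared with $\tilde O(d^2)$ for least squares.

The proof hides the minimizer in a chain of Gaussian mixtures. Its main tool is an approximate log-convexity property of the Gaussian measure of a rectangle, viewed as a function of the correlation.

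## 1 Introduction

A least squares problem in $d$ variables is summarized by $O(d^2)$ numbers, however many examples it has. It can also be solved from a few full gradients and $\tilde O(d)$ examples sampled by leverage score. Agarwal, Kakade, Kidambi, Lee, Netrapalli and Sidford [AKK+17] extended the second approach to the following empirical risk minimization (ERM) problem.

**Definition 1 (The ERM Problem).** An instance consists of $n$ *examples* $(a_i,\psi_i)$. The $a_i$ are the rows of a matrix $A\in\mathbb R^{n\times d}$ of rank $d$, and each has at most $s\le d$ non-zero entries. Each $\psi_i:\mathbb R\to\mathbb R$ is twice differentiable with $1/M\le\psi_i''\le M$. The objective is
$$F(x)=\sum_{i\in[n]}f_i(x),\qquad f_i(x)=\psi_i(a_i^\top x).$$

Their method scans the data a few times and does the rest of its work on a sample of $\tilde O(d)\cdot\mathrm{poly}(M)$ examples. When $M$ is large, this sample is much bigger than a Hessian of $F$. One might hope to replace it by Hessians, by sketches, or by compressed examples. This suggests the question we study: *does nonlinearity really force an algorithm to remember that much of the data?*

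**Definition 2 (Streaming ERM Algorithm).** A *$P$-pass algorithm with memory $S$* is given a point $x_0$ and reads the examples $P$ times in a fixed, adversarial order. It retains only $S$ bits from one example to the next. Its updates are otherwise arbitrary, and may depend on the position in the stream and on an unlimited random string. Its output $x$ is a function of its final state and that string. It *halves the error* if, with probability at least $2/3$,
$$F(x)-\min F\le\tfrac12\,\big(F(x_0)-\min F\big).$$

### 1.1 Previous Results

The method of [AKK+17] needs the following resources. Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $d$ and $M$.

**Theorem 3 ([AKK+17]).** The error can be halved with constant probability using $\nabla F(x_0)$ and $\tilde O(dM^4)$ examples sampled by leverage score.

Jin, Karmarkar, Sidford and Wang [JKSW25] give algorithms for finite sums that trade full gradients against sampled components.

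The known lower bounds do not answer our question. The finite-sum bound of [WS16] counts oracle calls and needs $d\gg n$. Linear regression and linear separation require $\Omega(d^2)$ memory in a stream [DKS19], and the trade-offs between memory and gradient queries in [MSSV22, MNS26] concern memory below $d^2$. Larger bounds are known for constrained problems. However, those in [ÇGW25] are for one pass, and the bound $\Omega(n^{1/(2P)}/P^3)$ for exact linear programming [AKZ19] is trivial once $P\ge\log n$. To our knowledge, no multi-pass bound polynomially larger than $d^2$ was known for the problem of Definition 1.

### 1.2 Our Results

Our main result is the following lower bound.

**Theorem 4 (Memory Lower Bound).** There is an absolute constant $c_0$ with the following property. Let $T=\lceil c_0(P+\ln(dM))\rceil$ and suppose $\min\{s,M\}\ge T^{60}$. Then every $P$-pass algorithm that halves the error has memory
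$$S\ \ge\ \frac{dM^2s}{T^{150}}.$$
This holds even if $x_0=0$, $n=O(dM^2)$, the condition number of $A^\top A$ is at most $20$, and the entries of $A$ have $O(\log(dM))$ bits.

Leverage score sampling attains this bound. Say that an instance has *bounded precision* if each example has an $\tilde O(s)$-bit description and the entries of all $\nabla f_i(x_0)$ are $\tilde O(1)$-bit integer multiples of a known unit. The instances behind Theorem 4 have this property.

**Theorem 5 (Memory Upper Bound).** Algorithm 1 halves the error in two passes while storing $\tilde O(dM^2)$ examples. On instances of bounded precision its memory is $\tilde O(dM^2s)$ bits.

Theorem 5 is a routine combination of known tools, and we include it to show that Theorem 4 is tight. Together they give memory $\tilde\Theta(dM^2s)$ for any number of passes from two to polylogarithmic, in the range of Theorem 4. In particular, the sampled examples can be neither thinned out nor compressed by more than a polylogarithmic factor. The hard instances have only $\tilde O(dM^2s)$ bits in total, so on them an algorithm needs nearly enough memory to store its entire input.

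The factor $M^2$ is due to nonlinearity. Quadratic losses with curvatures in $[1/M,M]$ can be rescaled to have $M=1$, and then $\tilde O(d)$ examples suffice.

Some upper limit on $P$ is needed in Theorem 4, since accelerated gradient descent halves the error on our instances in $O(M)$ passes while storing $O(d)$ numbers. We have not optimized the exponents $60$ and $150$, and we leave the exact power of $P$ open.

### 1.3 Our Approach

The hard instance is a chain, as in lower bounds for first-order methods [Nes04] and pointer chasing [NW93]. There are hidden Gaussian vectors $X_0,X_1,\dots$, of which only $X_0$ is given. The rows in layer $t$ are Gaussian noise, except that a $1/M^2$ fraction are weakly correlated with $(X_t,-X_{t+1})$. The loss is $M^2$ times stiffer above a threshold than below it. As a result, these planted rows force any good solution to correlate with many of the $X_t$.

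Knowing $X_t$, one can recognize the planted rows of layer $t$ and average them to learn $X_{t+1}$. We stream the layers in reverse order, so this strategy gains one layer per pass. We must show that going faster costs almost as much memory as storing the rows.

The obstacle is feedback. A little information about the hidden vectors helps to locate planted rows, which in turn reveal more about the hidden vectors. Bounding both steps by relative entropy allows the information to grow geometrically, and gives nothing after logarithmically many passes.

We break the loop with Lemma 11. It implies that, until the information about the hidden vectors reaches a fixed level, an event of probability $\delta$ for an unplanted row has probability roughly $O(\sqrt\delta)$ for a planted one. This estimate does not degrade as the level is approached, so information accumulates additively.

Lemma 11 is inspired by work on the Gap-Hamming problem. Chakrabarti and Regev [CR12] compare the measures of a rectangle at three correlations, Vidick [Vid12] uses the variance of an inner product on large sets, and [HLPS19] proves a relative entropy bound. We also borrow two other ideas: bounding Fisher information by communication [BHÖ20], and stopping a computation when the secret becomes too likely [Raz17]. Other communication bounds for planted Gaussian models appear in [BGM+16, DH24].

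### 1.4 Paper Organization

Section 2 fixes notation and Section 3 proves Theorem 5. Section 4 defines a communication problem and derives Theorem 4 from its hardness. Section 5 proves the Gaussian inequality, and Section 6 uses it to establish that hardness.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $u_+=\max\{u,0\}$. The standard Gaussian measure in any dimension is $\mathcal N$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats. Constants in $O(\cdot)$ are absolute. We use four standard facts.

**(F1)** Let $\iota=\ln(d\mu/d\mu')$, evaluated at a sample from $\mu$. Then $\Pr[\iota<-u]\le e^{-u}$, and hence $\Pr[\iota>u]\le(\mathrm{KL}(\mu\|\mu')+1)/u$, for all $u>0$.

**(F2)** If a law $\mu$ on $\mathbb R^D$ has mean $e$ and covariance $\Sigma$, then
$$2\,\mathrm{KL}(\mu\|\mathcal N)\ \ge\ \|e\|^2+\operatorname{tr}\Sigma-D-\ln\det\Sigma\ \ge\ \|e\|^2.$$

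**(F3)** Let $z\sim\mathcal N$, and let $\Pi$ take finitely many values, with each $\sqrt{\Pr[\Pi=\omega\mid z]}$ locally Lipschitz in $z$. The Gaussian log-Sobolev inequality [Gro75] gives
$$I(z;\Pi)\le\tfrac12\,\mathbb E\|\nabla_z\ln\Pr[\Pi\mid z]\|^2 .$$
We call the gradient the *score*, and its expected squared norm the *Fisher information* of $\Pi$ about $z$.

**(F4)** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$.

## 3 ERM Algorithm with $\tilde O(dM^2)$ Stored Examples

The algorithm runs one epoch of SVRG in the norm of a preconditioner. A similar use of leverage scores with plain stochastic gradient descent appears in [YCRM16].

**Lemma 6 ([JZ13, Theorem 1]).** Let $F$ be a $\mu$-strongly convex average of convex $\beta$-smooth functions. One SVRG epoch with $k$ steps of size $\eta<1/(2\beta)$, returning a uniformly random iterate, multiplies the expected error by at most
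$$\frac1{\mu\eta(1-2\beta\eta)k}+\frac{2\beta\eta}{1-2\beta\eta}.$$

> **Algorithm 1:** $\mathtt{StreamERM}(x_0)$
>
> 1. In the first pass, select $\tilde O(d)$ weighted rows whose Gram matrix $H$ satisfies $\frac12A^\top A\preceq H\preceq2A^\top A$.
> 2. In the second pass, compute $\nabla F(x_0)$. Also store $k=\lceil4000dM^2\rceil$ independent examples $i_1,\dots,i_k$, drawn with probabilities $p_i\propto\lceil n\,a_i^\top H^{-1}a_i\rceil$.
> 3. Set $y_0=x_0$ and $\eta=1/(102dM)$. For $l=1,\dots,k$, set
> $$y_l=y_{l-1}-\eta H^{-1}\Big(\frac{\nabla f_{i_l}(y_{l-1})-\nabla f_{i_l}(x_0)}{p_{i_l}}+\nabla F(x_0)\Big).$$
> 4. **Output** a uniformly random one of $y_0,\dots,y_{k-1}$.

*Proof of Theorem 5.* Let $\sigma_i$ denote the leverage score of row $i$ of a matrix. Keep each row independently with probability at least $\min\{1,c\,\delta^{-2}\sigma_i\log n\}$ and reweight it by the inverse probability. With high probability this preserves the Gram matrix within a factor $1\pm\delta$ [CLM+15, Lemma 4].

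Step 1 applies this at every node of a binary merge tree over the stream, with $\delta=1/(10\log_2n)$. It holds $O(\log n)$ summaries of $\tilde O(d)$ rows at a time. If the sampling probabilities are powers of two and at least $1/n$, the weights have $\tilde O(1)$ bits. Step 2 uses $k$ independent reservoir samplers with integer weights. The memory bounds follow.

Discard zero rows and work in the norm defined by $H$. The function $F$ is $\frac1{2M}$-strongly convex. The integer weights sum to at most $3nd$, so $p_i\ge a_i^\top H^{-1}a_i/(3d)$. Therefore each $f_i/p_i$ is $3dM$-smooth, and $F=\mathbb E_{i\sim p}[f_i/p_i]$. By Lemma 6 the expected error is multiplied by at most $1/8$. Markov's inequality completes the proof. ∎

## 4 Reduction from the Hidden Chain Problem to ERM

We first define the communication problem.

**Definition 7 (Hidden Chain).** Let $T$ and $h$ be integers, with $T$ sufficiently large, and let $h,K\ge T^{55}$. Set
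$$L=T^{55},\qquad m=\lceil Kh/L\rceil,\qquad \rho=\sqrt{T^3/h}.$$
Draw independent standard Gaussians $X_0,\dots,X_T\in\mathbb R^h$ and put $V_t=(X_t,-X_{t+1})$. Each *layer* $t\in\{0,\dots,T-1\}$ has $L$ players, and each player has $m$ rows. For a row $j$ of layer $t$, independently draw $\xi_j\sim\mathrm{Bernoulli}(1/K)$ and standard Gaussians $U_j,W_j\in\mathbb R^{2h}$. Set
$$Z_j=\rho\,\xi_jV_t+\sqrt{1-\rho^2\xi_j}\;U_j,\qquad Y_j=Z_j+W_j .$$
The row is *planted* if $\xi_j=1$. A player sees only $X_0$ and its own rows $Y_j$.

**Definition 8 (Protocol).** The players use private randomness and write finite-valued messages on a blackboard, in a fixed order. Each player writes at most $T$ times. The messages are divided into consecutive *phases* $1,\dots,q$, where $q\le T$, and no player of layer $p-1$ writes during phase $p$. The *cost* of a protocol with transcript $\Pi$ is $I(W;\Pi\mid X,\xi,Z)$.

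**Theorem 9 (Hardness of the Hidden Chain).** Consider a protocol with $q$ phases and cost at most $Kh^2/T^{88}$. Every unit vector $\hat x$ computed from $(X_0,\Pi)$ satisfies
$$\Pr\Big[\langle\hat x,X_q\rangle\ge\sqrt{h/T^3}\Big]=O(T^{-2}).$$

We prove Theorem 9 in Section 6. To apply it, take $T$ as in Theorem 4 and set
$$h=\Big\lfloor\frac s{T+1}\Big\rfloor,\quad K=M^2,\quad N=Lm,\quad\nu=\lceil\sqrt N\rceil,\quad\theta=3\sqrt{hT},\quad\gamma=80NT .$$
Then $h,K\ge T^{55}$, $Kh\le N\le2Kh$ and $N\le\nu^2\le2N$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$, with $\psi''=1$ on $(-\infty,\theta]$, $\psi''=K$ on $[2\theta,\infty)$, and $\psi''$ linear in between. Then
$$\psi(u)=\tfrac12u^2\ \text{ for }u\le\theta,\qquad\psi(u)\ge\tfrac K4(u-2\theta)_+^2\ \text{ for all }u.\tag{4.1}$$

For the rest of this section, subscripts on $x$ denote blocks. For $x=(x_0,\dots,x_T)\in(\mathbb R^h)^{T+1}$, regard $V_t$ and the rows of layer $t$ as supported on blocks $t$ and $t+1$. Let
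$$\Psi(x)=\sum_j\psi(\langle Y_j,x\rangle)+\frac{\nu^2}2\|x\|^2-\gamma\langle X_0,x_0\rangle .$$
The last two terms are realized by one *ridge example* per coordinate, with row $\nu e_i$ and a loss of the form $\frac12u^2-b_iu$. Thus $\Psi/M$ is an instance of Definition 1, and $\Psi(0)=0$.

In forming $\Psi$, we truncate the entries of $Y$ and $X_0$ to $[-dM,dM]$ and round them to multiples of $(dM)^{-10}$. We keep the same names for the rounded values.

**Lemma 10.** With probability at least $1-1/(10d)$, the following hold.

1. The Gram matrix of the rows has condition number at most $20$.
2. $-80T\gamma h\le\min\Psi\le-\gamma h/4$.
3. If $\Psi(x)\le-\gamma h/16$ and $1\le q\le T/900$, then $x_q\ne0$ and $\langle x_q/\|x_q\|,X_q\rangle\ge\sqrt{h/T^3}$.

*Proof.* Let $\bar x_t=(1-t/T)X_t$. We claim that, with the stated probability, the following hold for all $t$.

- (a) $\big|\|X_t\|^2-h\big|\le h/(2T)$.
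- (b) Layer $t$ has between $h/2$ and $3h$ planted rows, and their average is $\rho V_t+e_t$ with $\|e_t\|\le4$.
- (c) The $N\times2h$ matrix of layer $t$ has norm at most $3\sqrt N$.
- (d) Every row satisfies $\langle Y_j,\bar x\rangle\le\theta$.

Chi-square and binomial tail bounds give (a) and (b). For (c), the noise has norm at most $2\sqrt N$ by (F4), and the signal has norm at most $3\sqrt{hT^3}\le\sqrt N/2$. These estimates fail with total probability $Te^{-\Omega(h/T^2)}$.

For (d), the signal contributes at most $\rho\cdot2h/T=2\sqrt{hT}$ by (a). The noise is Gaussian with variance at most $6h$, so it exceeds $\frac12\sqrt{hT}$ with probability at most $e^{-T/48}$. There are at most $2dM^2$ rows, so a union bound proves the claim when $c_0$ is large. Each estimate holds with a margin that absorbs the rounding.

By (c), the Gram matrix lies between $NI$ and $20NI$. This proves part 1.

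By (d) and (4.1), all losses are quadratic at $\bar x$. Since $\|\bar x\|^2\le2Th$,
$$\Psi(\bar x)\le10N\|\bar x\|^2-\gamma h/2\le-\gamma h/4 .$$
Dropping the losses $\psi$ gives $\Psi\ge-\gamma^2\|X_0\|^2/(2N)\ge-80T\gamma h$. This proves part 2.

For part 3, put $\zeta=\langle X_0,x_0\rangle$. The first two terms of $\Psi$ are non-negative, so
$$\zeta\ge h/16,\qquad\|x\|^2\le160T\zeta,\qquad\sum_j\psi(\langle Y_j,x\rangle)\le\gamma\zeta\le160KhT\zeta .$$
Apply (4.1) and Jensen's inequality to the planted rows of layer $t$. By (b),
$$\frac h2\cdot\frac K4\,\big(\langle\rho V_t+e_t,x\rangle-2\theta\big)_+^2\le160KhT\zeta .$$
It follows that
$$\rho\langle V_t,x\rangle\le2\theta+36\sqrt{T\zeta}+4\|x\|\le111\sqrt{T\zeta}.$$
Since $1/\rho\le4\sqrt{\zeta/T^3}$, we obtain
$$\langle X_t,x_t\rangle-\langle X_{t+1},x_{t+1}\rangle\le444\,\zeta/T .$$
Summing over $t<q$ gives $\langle X_q,x_q\rangle\ge\zeta/2$. Finally, $\|x_q\|\le\sqrt{160T\zeta}$, so the normalized inner product is at least $\sqrt{\zeta/(640T)}\ge\sqrt{h/T^3}$. ∎

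*Proof of Theorem 4.* Place $R=\lfloor d/((T+1)h)\rfloor$ independent copies $\Psi_1/M,\dots,\Psi_R/M$ on disjoint sets of coordinates. Give each unused coordinate a ridge example with $b_i=0$. The resulting instance has $O(dM^2)$ examples, each with at most $2h\le s$ non-zero entries. The algorithm starts at the origin.

With probability at least $1/2$, Lemma 10 holds for every copy and the algorithm halves the error. Its output then satisfies $\sum_i\Psi_i\le-R\gamma h/8$. Since each $\Psi_i\ge-80T\gamma h$, at least a $1/(1280T)$ fraction of the copies have $\Psi_i\le-\gamma h/16$. Let $q=P+1\le T/900$. For a uniformly random copy $i$, part 3 of Lemma 10 turns the output into a unit vector $\hat x$ with
$$\Pr\Big[\langle\hat x,X^{(i)}_q\rangle\ge\sqrt{h/T^3}\Big]\ge\frac1{2560\,T}.\tag{4.2}$$

Give each of the $TL$ players its rows from all $R$ copies. Order the stream player by player, from layer $T-1$ down to layer $0$. The ridge examples come last. They depend only on the vectors $X_0^{(i)}$, so the last player can process them. Each player runs the algorithm on its segment and writes the resulting state on the blackboard. The transcript $\Pi$ has at most $PTL\cdot S\le T^{57}S$ bits.

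In pass $p$, assign the messages of layers $t\ge p$ to phase $p$, and those of layers $t<p$ to phase $p+1$. This gives $q$ phases satisfying Definition 8.

Let $\mathcal D$ consist of the algorithm's random string and the variables $(X,\xi,Z)$ of all copies. The $W^{(i)}$ are independent given $\mathcal D$, so
$$\sum_iI(W^{(i)};\Pi\mid\mathcal D)\le T^{57}S .$$
Now fix $i$, the random string, and the variables $(X,\xi,Z)$ of the other copies. The players can generate the noise $W$ of those copies privately. This gives a protocol for copy $i$. By Markov's inequality, its cost is at most $T^{59}S/R$, except with probability $T^{-2}$ over the fixed choices.

If $S\le RKh^2/T^{147}$, Theorem 9 bounds the left side of (4.2) by $O(T^{-2})$. This is a contradiction when $c_0$ is large. Finally, $Rh\ge d/(4T)$ and $h\ge s/(4T)$, so $S\ge dM^2s/T^{150}$. ∎

## 5 A Log-Convexity Inequality for Gaussian Rectangles

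**Lemma 11.** Let $a,b:\mathbb R^D\to[0,\infty)$ be bounded and measurable. Let $\Phi(r)=\mathbb E[a(z)b(v)]$, where $z$ and $v$ are jointly Gaussian, each standard, with $\mathbb E[zv^\top]=rI$. Then for $0<\rho\le1/4$,
$$\Phi(\rho)\le e^5\sqrt{\Phi(0)\,\Phi(2\rho)}+e^{-1/\rho^2}\|a\|_\infty\|b\|_\infty .$$

*Proof.* By scaling, assume $\|a\|_\infty=\|b\|_\infty=1$. Let $\ell=-\ln\Phi\ge0$. We first show that
$$(1-r)^2\,\ell''(r)\le2\,\ell(r)\qquad(0<r<1).\tag{5.1}$$

Write $z=\sqrt r\,u+\sqrt{1-r}\,g$ and $v=\sqrt r\,u+\sqrt{1-r}\,g'$, with $u,g,g'$ independent standard Gaussians. The density $\varphi_r$ of $(z,v)$ satisfies $\partial_r\varphi_r=\sum_i\partial_{z_i}\partial_{v_i}\varphi_r$, as its Fourier transform shows. Taking the spatial derivatives conditionally on $u$ gives
$$(1-r)\,\Phi'=\mathbb E\big[ab\,\langle g,g'\rangle\big],$$
$$(1-r)^2\,\Phi''=\mathbb E\big[ab\,\big(\langle g,g'\rangle^2-\|g\|^2-\|g'\|^2+D\big)\big].$$
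Let $Q$ be the law of $(u,g,g')$ reweighted by $a(z)b(v)/\Phi(r)$. Then
$$(1-r)^2\ell''=\mathbb E_Q\|g\|^2+\mathbb E_Q\|g'\|^2-D-\mathrm{Var}_Q\langle g,g'\rangle.\tag{5.2}$$

The weight is a product, so under $Q$ the vectors $g$ and $g'$ are still independent given $u$. Let $e,e'$ be their conditional means and $\Sigma,\Sigma'$ their conditional covariances. Conditional independence, and $x\ge1+\ln x$ applied to the eigenvalues of $\Sigma\Sigma'$, give
$$\mathrm{Var}_Q\big(\langle g,g'\rangle\mid u\big)\ge\operatorname{tr}(\Sigma\Sigma')\ge D+\ln\det\Sigma+\ln\det\Sigma' .$$
By the law of total variance, (5.2) is therefore at most
$$\mathbb E_Q\big[\|e\|^2+\operatorname{tr}\Sigma-D-\ln\det\Sigma\big]+\mathbb E_Q\big[\|e'\|^2+\operatorname{tr}\Sigma'-D-\ln\det\Sigma'\big].$$
By (F2) and the chain rule, this is at most $2\,\mathrm{KL}(Q\|\mathcal N)=2\,\mathbb E_Q\ln(ab/\Phi)\le2\ell$. This proves (5.1).

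In particular, $\ell''\le8\ell$ on $(0,2\rho)$. Let $y$ solve $y''=8y$ and agree with $\ell$ at $0$ and $2\rho$. Since $(\ell-y)''\le8(\ell-y)$, the difference $\ell-y$ has no negative interior minimum. Hence
$$\ell(\rho)\ge y(\rho)=\frac{\ell(0)+\ell(2\rho)}{2\cosh(\sqrt8\rho)}\ge\frac{\ell(0)+\ell(2\rho)}{2(1+5\rho^2)} .$$
Equivalently, $\Phi(\rho)^{1+5\rho^2}\le\sqrt{\Phi(0)\Phi(2\rho)}$. Either $\Phi(\rho)\le e^{-1/\rho^2}$ or $\Phi(\rho)^{5\rho^2}\ge e^{-5}$, and the lemma follows in both cases. ∎

## 6 Hardness of the Hidden Chain Problem

Fix a protocol as in Theorem 9, and set
$$C=\frac{Kh^2}{T^{88}},\qquad\Delta=\frac1{6\rho^2}=\frac h{6T^3}.$$
Note that $h\le m\le2Kh/L$. There are at most $T^{57}$ messages, and $\Pi_\tau$ denotes the first $\tau$ of them. A superscript $k$ selects the rows of player $k$. We suppress the dependence of the protocol on $X_0$.

**Product structure.** For a partial transcript $\omega$, let $f_k(\omega,z)$ be the probability that player $k$, on input $z+W^k$, writes its messages in $\omega$ when shown the preceding ones. The probability is over $W^k$ and the player's private randomness. As a Gaussian convolution, $f_k(\omega,\cdot)$ is smooth, and it is positive unless it vanishes identically. Let $g_k(\omega,X)=\mathbb E[f_k(\omega,Z^k)\mid X,\xi]$, with the dependence on $\xi$ left implicit. Then
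$$\Pr[\Pi_\tau=\omega\mid X,\xi,Z]=\prod_kf_k(\omega,Z^k),\qquad\Pr[\Pi_\tau=\omega\mid X,\xi]=\prod_kg_k(\omega,X).\tag{6.1}$$

If player $k$ writes message $\tau$, define the $m\times2h$ matrix
$$G_\tau=\nabla_z\ln f_k(\Pi_\tau,Z^k)=\mathbb E[W^k\mid X,\xi,Z,\Pi_\tau].\tag{6.2}$$
The second equality follows by differentiating the Gaussian kernel. By (F2) and the bound on the cost,
$$\mathbb E\|G_\tau\|_F^2\le2C.\tag{6.3}$$

**The referee.** For the analysis we add a referee, who knows $(X,\xi)$ and has no effect on the players. Before each message, the referee decides either to copy that message into a *record* or to close the record for good. Let $\hat\Pi_\tau$ consist of the decisions and copied messages up to time $\tau$.

Suppose that message $\tau$ lies in phase $p$ and that the record is open. The referee computes
$$i_\tau=\ln\frac{\Pr[\hat\Pi_{\tau-1}\mid X,\xi]}{\Pr[\hat\Pi_{\tau-1}\mid X_{<p},\xi]},\qquad\vartheta_\tau=\frac\pi2\min\Big\{1,\Big(\frac{i_\tau}\Delta-1\Big)_+\Big\},$$
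and keeps the record open with probability $\cos^2\vartheta_\tau$. This gradual rule ensures that the decisions carry little Fisher information.

Let $\mathcal O_\tau$ be the event that the record is open after this decision, and let $w(\omega,X)=\Pr[\mathcal O_\tau\mid X,\xi,\Pi_{\tau-1}=\omega]$. Let $\mu(\omega)$ be the probability, given $(X_{<p},\xi)$, that $\hat\Pi_{\tau-1}$ is open and contains the messages $\omega$. Since $\mathcal O_\tau$ forces $i_\tau\le2\Delta$,
$$w(\omega,X)\prod_kg_k(\omega,X)\le e^{2\Delta}\mu(\omega),\qquad\sum_\omega\mu(\omega)\le1.\tag{6.4}$$

Call a message of phase $p$ *deep* if its writer belongs to a layer $t\ge p$. The next lemma says that, while the record is open, such a writer cannot single out its planted rows.

**Lemma 12.** Suppose that player $k$ writes the deep message $\tau$. For each row $j$ of this player, let $\mathcal E_j$ be an event determined by $X_0$, $Z^k$, $\Pi_\tau$ and the indicators other than $\xi_j$. If $\Pr[\mathcal E_j\mid\xi_j=0]\le2T^{-22}$ for all $j$, then
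$$\frac1m\sum_j\Pr[\mathcal E_j\cap\mathcal O_\tau\mid\xi_j=1]=O(T^{-11}).$$

It follows that the transcript is insensitive to a common shift of those rows.

**Lemma 13.** If player $k$ writes the deep message $\tau$, then
$$\mathbb E\big[\|G_\tau^\top\xi^k\|^2\,\mathbf 1_{\mathcal O_\tau}\big]=O(h^2T^{-66}).$$

We first deduce Theorem 9 and then prove the two lemmas.

### 6.1 Proof of Theorem 9

For $\tau$ in phase $p$, let
$$J_\tau=\mathbb E\big\|\nabla_{X_{\ge p}}\ln\Pr[\hat\Pi_\tau\mid X,\xi]\big\|^2,\qquad J_0=0 .$$
The score has one term for each decision and one for each copied message. Given $(X,\xi)$, these terms are martingale differences, so their Fisher informations add. Moving to a later phase only removes coordinates from the gradient. We bound the two terms added at time $\tau$.

*The decision.* Its conditional Fisher information is at most $4\|\nabla\vartheta_\tau\|^2\le(\pi/\Delta)^2\|\nabla i_\tau\|^2$. The denominator of $i_\tau$ does not depend on $X_{\ge p}$, so $\nabla i_\tau$ is the score of $\hat\Pi_{\tau-1}$. The decision therefore adds at most $(\pi/\Delta)^2J_{\tau-1}$.

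*The message.* If it is not deep, its writer belongs to a layer $t\le p-2$. Its conditional law then does not involve $X_{\ge p}$, and it adds nothing.

If it is deep and written by player $k$ of layer $t$, its score is $\nabla\ln g_k(\Pi_\tau,X)$ minus the conditional mean of that vector. Differentiating the formula for $Z^k$ gives
$$\nabla_{V_t}\ln g_k(\Pi_\tau,X)=\rho\;\mathbb E[G_\tau^\top\xi^k\mid X,\xi,\Pi_\tau].$$
The message is copied only on $\mathcal O_\tau$, and this event is independent of $Z$ given $(X,\xi,\Pi_\tau)$. By Jensen's inequality and Lemma 13, the message adds $O(\rho^2h^2T^{-66})=O(hT^{-63})$.

Combining the two bounds,
$$J_\tau\le(1+\pi^2/\Delta^2)\,J_{\tau-1}+O(hT^{-63}).$$
There are at most $T^{57}\le\Delta^2$ messages, so $J_\tau=O(hT^{-6})=O(\Delta T^{-3})$ for every $\tau$.

Let $i^{(p)}$ be the log-likelihood ratio used in phase $p$, evaluated on the record at the end of that phase. By (F3) and (F1),
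$$\Pr[i^{(p)}>\Delta-1]=O(T^{-3}).\tag{6.5}$$

The record can close during phase $p$ only if some $i_\tau$ in that phase exceeds $\Delta$. Given $(X,\xi)$, the values $e^{-i_\tau}$ in the phase, followed by $e^{-i^{(p)}}$, form a non-negative supermartingale. So once some $i_\tau$ exceeds $\Delta$, we have $i^{(p)}>\Delta-1$ with conditional probability at least $1-1/e$. Summing (6.5) over at most $T$ phases shows that the record closes with probability $O(T^{-2})$.

If the record stays open, then together with $X_0$ it determines $\hat x$. On the event $i^{(q)}\le\Delta$, the joint law of $(X,\xi)$ and the record is at most $e^\Delta$ times a law in which $X_q$ is a standard Gaussian independent of $X_0$ and the record. Hence
$$\Pr\big[\langle\hat x,X_q\rangle\ge2\sqrt\Delta\big]\le O(T^{-2})+e^\Delta e^{-2\Delta}=O(T^{-2}).$$
Since $2\sqrt\Delta\le\sqrt{h/T^3}$, the theorem follows. ∎

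### 6.2 Proof of Lemma 12

Let message $\tau$ lie in phase $p$, and let player $k$ belong to layer $t\ge p$. Fix a row $j$ and write $Z^k=(z,y)$, where $z=Z_j$. Define
$$\bar f(\omega,y)=\int f_k(\omega,(z,y))\,d\mathcal N(z),\qquad\bar f(\omega)=\int\bar f(\omega,y)\,d\mathcal N(y).$$
Call row $j$ *light* at $\omega$ if $f_k(\omega,(z,y))\le e^\Delta\bar f(\omega,y)$, and *heavy* otherwise. Every row starts light, and its status changes only when player $k$ writes.

**Step 1: light rows.** Let $\mathcal E$ be any event determined by $X_0$, $Z^k$, $\Pi_\tau$ and the indicators other than $\xi_j$. We claim that
$$\Pr\big[\mathcal E,\ \mathcal O_\tau,\ j\text{ light at }\Pi_{\tau-1}\ \big|\ \xi_j=1\big]\le e^5\sqrt{\Pr[\mathcal E\mid\xi_j=0]}+O(T^{-49}).\tag{6.6}$$

Condition on $\xi_j=1$. Let $\Lambda(y,X)$ be the density of $y$ given $(X,\xi)$ with respect to $\mathcal N$. We may restrict to outcomes where
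$$\Lambda(y,X)\le e^\Delta\qquad\text{and}\qquad g_k(\Pi_{\tau-1},X)\ge e^{-\Delta}\bar f(\Pi_{\tau-1}).\tag{6.7}$$
Indeed, each planted row contributes $-h\ln(1-\rho^2)\le2T^3$ to $\mathbb E\ln\Lambda$, and $y$ contains at most $2h/L$ planted rows in expectation. By (F1), the first condition fails with probability $O(hT^3/(L\Delta))=O(T^{-49})$. By (6.1), the second fails with conditional probability at most
$$e^{-\Delta}\sum_\omega\bar f(\omega)\prod_{k'\ne k}g_{k'}(\omega,X)=e^{-\Delta}.$$
The sum equals one because its terms are the transcript probabilities when $Z^k$ is replaced by pure noise.

Now also fix $X_{<p}$ and the other indicators. For each value $\omega$ of $\Pi_{\tau-1}$ and each $y$, define
$$a(z)=f_k(\omega,(z,y))\cdot\mathbf 1[j\text{ light at }\omega]\cdot\Pr[\mathcal E\mid\Pi_{\tau-1}=\omega,\ Z^k=(z,y)],$$
$$b(v)=\mathbb E\Big[\Lambda(y,X)\,w(\omega,X)\,\mathbf 1[\text{(6.7) holds}]\prod_{k'\ne k}g_{k'}(\omega,X)\ \Big|\ V_t=v\Big].$$
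The last factor of $a$ is a probability over message $\tau$ alone. By (6.1), it does not depend on $X_{\ge p}$ or on $\xi_j$.

Since $t\ge p$, the vectors $Z_j$ and $V_t$ are standard Gaussians with correlation $\rho$. Let $\Phi_{\omega,y}$ be the function that Lemma 11 associates with $a$ and $b$, and put
$$\Gamma(r)=\sum_\omega\int\Phi_{\omega,y}(r)\,d\mathcal N(y).$$
Then $\Gamma(\rho)$ is the conditional probability of the event in (6.6) intersected with (6.7).

If we drop $w$ and the two indicators, $\Gamma(r)$ increases to the probability of $\mathcal E$ when row $j$ is generated with correlation $r$. Hence $\Gamma(2\rho)\le1$, and $\Gamma(0)$ is at most the conditional probability of $\mathcal E$ when $\xi_j=0$.

Lightness, (6.4) and (6.7) give
$$\|a\|_\infty\le e^\Delta\bar f(\omega,y),\qquad\|b\|_\infty\le e^{4\Delta}\mu(\omega)/\bar f(\omega).$$
Therefore $\sum_\omega\int\|a\|_\infty\|b\|_\infty\,d\mathcal N(y)\le e^{5\Delta}$. Since $1/\rho^2=6\Delta$, Lemma 11 and the Cauchy–Schwarz inequality yield
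$$\Gamma(\rho)\le e^5\sqrt{\Gamma(0)\,\Gamma(2\rho)}+e^{-\Delta}.$$
The variables we fixed are independent of $\xi_j$. Averaging over them and using the concavity of the square root proves (6.6).

**Step 2: unplanted rows are rarely heavy.** Let $\sigma$ be a time at which player $k$ writes. Given $\xi_j=0$, the vector $Z_j$ is a standard Gaussian independent of $X$, the other indicators and the other rows of $Z$. Conditionally on those variables, $\ln(f_k/\bar f)$ at $\Pi_\sigma$ is the log-likelihood ratio whose mean is the mutual information between $Z_j$ and $\Pi_\sigma$. The corresponding score is row $j$ of $G_\sigma$. So (F3) and (F1) give
$$\Pr[j\text{ heavy at }\Pi_\sigma\mid\xi_j=0]\le\frac{\frac12\mathbb E\big[\|(G_\sigma)_j\|^2\mid\xi_j=0\big]+1}\Delta .$$
Since $\Pr[\xi_j=0]\ge1/2$, (6.3) bounds the average of this over $j$ by $(2C/m+1)/\Delta=O(T^{-30})$.

**Step 3: removing lightness.** Suppose that $j$ is heavy at $\Pi_{\tau-1}$. Then it first became heavy at an earlier message $\sigma$ of player $k$. That message is also deep, and $\mathcal O_\tau\subseteq\mathcal O_\sigma$.

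Apply (6.6) at time $\tau$ to $\mathcal E_j$. Apply it also at each of the fewer than $T$ earlier messages $\sigma$ of player $k$, to the event that $j$ is heavy at $\Pi_\sigma$. Averaging over $j$ and using Step 2,
$$\frac1m\sum_j\Pr[\mathcal E_j\cap\mathcal O_\tau\mid\xi_j=1]=O\big(T^{-11}+T\cdot T^{-15}+T\cdot T^{-49}\big)=O(T^{-11}).$$
This proves the lemma. ∎

### 6.3 Proof of Lemma 13

Number the rows of player $k$ from $1$ to $m$, and write $G=G_\tau$. Let
$$\hat\xi_j=\Pr[\xi_j=1\mid X_0,Z^k,\Pi_\tau,\xi_1,\dots,\xi_{j-1}],\qquad\mathcal E_j=\{\hat\xi_j>T^{22}/K\}.$$
Since $\mathbb E\hat\xi_j=1/K$, Markov's inequality gives $\Pr[\mathcal E_j\mid\xi_j=0]\le2T^{-22}$. Thus Lemma 12 applies to these events. Decompose $\xi^k=\xi'+\xi''+\xi'''$, where
$$\xi'_j=(\xi_j-\hat\xi_j)\mathbf 1_{\mathcal E_j^c},\qquad\xi''_j=\hat\xi_j\mathbf 1_{\mathcal E_j^c},\qquad\xi'''_j=\xi_j\mathbf 1_{\mathcal E_j}.$$
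It suffices to bound the three contributions separately.

*The first part.* The matrix $G$ is determined by $(X_0,Z^k,\Pi_\tau)$. Given these variables, the $\xi'_j$ are martingale differences with variances at most $T^{22}/K$. By (6.3),
$$\mathbb E\|G^\top\xi'\|^2\le\frac{T^{22}}K\cdot2C=2h^2T^{-66}.$$

*The second part.* By (6.2), Jensen's inequality and (F4), we have $\mathbb E\|G\|^2\le\mathbb E\|W^k\|^2=O(m)$. Also $\|\xi''\|^2\le mT^{44}/K^2$. Hence
$$\mathbb E\|G^\top\xi''\|^2=O(m^2T^{44}/K^2)=O(h^2T^{-66}).$$

*The third part.* Let $\mathcal S$ be the set of planted rows of player $k$, and let a subscript $\mathcal S$ select those rows. The vector $\xi'''$ is a $0/1$ vector supported on $\mathcal S$, so
$$\|G^\top\xi'''\|^2\le\|G_{\mathcal S}\|^2\,\|\xi'''\|^2\le16h\,\|\xi'''\|^2+|\mathcal S|\,\big(\|G_{\mathcal S}\|^2-16h\big)_+ .$$

By (6.2) and convexity, replacing $G_{\mathcal S}$ by $W_{\mathcal S}$ can only increase the expectation of the last term. The resulting expectation is $O(1)$. Indeed, when $|\mathcal S|\le h$, (F4) shows that the excess over $16h$ has expectation $e^{-\Omega(h)}$. For $u>h$, we have $\Pr[|\mathcal S|=u]\le(2e/L)^u$, and on that event $\|W_{\mathcal S}\|^2$ has mean $O(u)$.

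Finally, Lemma 12 gives
$$16h\;\mathbb E\big[\|\xi'''\|^2\mathbf 1_{\mathcal O_\tau}\big]=\frac{16h}K\sum_j\Pr[\mathcal E_j\cap\mathcal O_\tau\mid\xi_j=1]=O\Big(\frac{hm}K\,T^{-11}\Big)=O(h^2T^{-66}).$$
Adding the three bounds proves the lemma. ∎

## References

[AKK+17] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli, and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426, 2017.

[AKZ19] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. In *PODS*, 2019.

[BGM+16] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

[BHÖ20] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

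[ÇGW25] N. E. Çekirge, W. Gay, and D. P. Woodruff. Multipass linear sketches for geometric LP-type problems. arXiv:2507.11484, 2025.

[CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 2012.

[DH24] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

[DKS19] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[Gro75] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

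[JKSW25] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[JZ13] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[MNS26] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[MSSV22] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

[Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[NW93] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[Raz17] R. Raz. A time-space lower bound for a large class of learning problems. In *FOCS*, 2017.

[Vid12] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago Journal of Theoretical Computer Science*, 2012.

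[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[YCRM16] J. Yang, Y.-L. Chow, C. Ré, and M. W. Mahoney. Weighted SGD for $\ell_p$ regression with randomized preconditioning. In *SODA*, 2016.
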